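# Worst-Case Noise Tolerance of Data-Driven Decentralized State-Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise can be tolerated when discrete-time linear subsystems design static state-feedback gains from separately recorded data, so that the two ends of a link hold different estimates of it. We first consider families of networks for which a local design from exact parameters has a well-conditioned block-diagonal quadratic Lyapunov function, with decay margin and robustness radius $\gamma$. For a bounded number of unknown link parameters per subsystem, the tolerable estimation error has worst-case order $\gamma$ if neighbors may exchange messages, and $\gamma^{3/2}$ if they may not. It has order $\gamma^2$ if they may not and must also return storage functions that certify stability. Each order is attained by an algorithm and cannot be improved by any other. Without the Lyapunov assumption, two diffusively coupled scalar subsystems may tolerate no error at all unless they communicate. For a link with $q$ unknown parameters, $q+1$ possible messages suffice to implement any robust local design under small errors. This number is necessary in the worst case, even for dynamic linear time-invariant controllers.

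## I. Introduction

Large networks are often controlled by local feedback laws that are designed by different parties. Dissipativity theory suits this situation. Each party establishes an energy inequality for its own subsystem, and the inequalities add up to a Lyapunov inequality for the network [2], [3].

Nakano et al. [1] combine this idea with data-driven design under bounded noise [4]. In their formulation, each subsystem records its own data on its dynamics and on its row of a symmetric interconnection matrix. It then computes a gain and a storage function without contacting its neighbors.

This formulation contains a difficulty that is absent both with exact local models and with centralized data. Every link is estimated twice, and the two estimates differ. If the right way to divide the stabilization task depends on the link, the neighbors may divide it in incompatible ways, even though both estimates are accurate. We determine what this costs, and hence how far any refinement of the approach of [1] can go.

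The closest earlier lower bounds concern design with limited model information [5], [6], where the local models are exact and the loss is measured by a quadratic cost. Peng and Liu [7] study the limits that a reporting interface imposes on stability certificates, with a single certificate receiving the whole report. Gain scheduling with inexact parameters [8] likewise involves one decision maker. Online stabilization of unknown networks is possible with delayed communication [9]. We are not aware of earlier bounds on the cost of disagreement between local designers.

Our contributions are as follows.

- We convert any local design that has a block-diagonal quadratic Lyapunov function, with decay margin $\gamma$ and robustness radius $\delta$, into a design without communication. For bounded conditioning and boundedly many link parameters per subsystem, it tolerates errors of order $\delta\sqrt\gamma$, independently of the network size. It also returns a valid Lyapunov function up to errors of order $\delta\gamma$ (Theorem 1).
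- We construct networks on which no design of static gains improves these orders (Theorems 2 and 3), whereas one bit per link gives order $\delta$. Requiring storage functions, as in [1], thus costs a factor of order $\sqrt\gamma$ in the worst case.
- Without a Lyapunov assumption, we give a diffusive network on which static gains designed without communication tolerate no positive error (Theorem 4). We also find the exact worst-case number of messages that a link requires (Proposition 3 and Theorem 5).

The impossibility results assume that neighbors record their data in separate experiments. They do not cover adaptive or time-varying controllers.

Sections II and III give the preliminaries and the problems. Section IV presents the designs, and Section V proves that their orders are optimal. Section VI treats families without a Lyapunov certificate, and Section VII concludes.

## II. Preliminaries

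### A. Notation and matrix theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, and $\operatorname{sr}(A)$ for the spectral radius. Inequalities between symmetric matrices refer to definiteness. For $P>0$, let $\|A\|_P:=\|P^{-1/2}AP^{1/2}\|$. The bound $\|A\|_P\le r$ is equivalent to $APA^\top\le r^2P$. It is also equivalent to $V(Ax)\le r^2V(x)$ for all $x$, where $V(x)=x^\top P^{-1}x$.

### B. Dissipativity theory

A subsystem with state $x_i$, input $v_i$ and output $y_i$ is dissipative with storage function $V_i$ and quadratic supply rate $s_i$ if $V_i(x_i^+)-V_i(x_i)\le s_i(v_i,y_i)$.

For an interconnection $v=My$, we call the supply rates *admissible* if $\sum_i s_i$ is positive definite on $\{y=0\}$ and negative definite on $\{v=My\}$. By the dualization lemma (see [3]), the inverse of this form then exists and has the opposite definiteness on the two orthogonal complements. Hence admissible supply rates satisfy the inertia condition of [1] and the global stability condition [1, Proposition 4].

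### C. Protocols and colorings

In a deterministic two-party protocol, each message depends on the sender's input and on the earlier messages. The sequence of all messages is the *transcript*.

**Proposition 1** (Rectangle property [10]). *If the input pairs $(a,b)$ and $(a',b')$ produce the same transcript, then so do $(a,b')$ and $(a',b)$.*

**Proposition 2** (Hex theorem [11]). *Color $\{0,\dots,N\}^q$ with at most $q$ colors. Then there are an index $j$ and a monochromatic path from the face $\{n_j=0\}$ to the face $\{n_j=N\}$, whose consecutive points are at distance $1$ in the maximum norm.*

## III. Problem Formulation

### A. System class

Following [1], we consider $k$ subsystems

$$
x_i^+=A_ix_i+B_{1,i}u_i+B_{2,i}v_i,\qquad y_i=C_ix_i+D_{1,i}u_i+D_{2,i}v_i .
$$

They are coupled by $v=My+\xi$, where $M=M^\top$ and $\xi$ is noise. We assume that $I-\operatorname{diag}(D_{2,i})M$ is invertible.

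The matrices depend on an unknown vector $\theta$ in a known box $\Theta=\prod_\ell I_\ell$ of compact intervals. We call this a *family* of networks. Each coordinate of $\theta$ is of one of two kinds.

- A *private* coordinate enters only the matrices of one subsystem $i$ and the block $M_{ii}$.
- A *shared* coordinate belongs to a link $\{i,j\}$. It enters $M_{ij}=M_{ji}^\top$, and possibly $M_{ii}$ and $M_{jj}$, as a diffusive weight does.

We write $\theta_{[i]}\in\Theta_i$ for the coordinates associated with subsystem $i$. There are at most $q$ shared coordinates per link and at most $\bar q$ per subsystem, with $q,\bar q\ge1$.

Under $u_i=K_ix_i$ and $\xi=0$, the closed-loop matrix has the form

$$
A_{\rm cl}(\theta,K)=\mathcal A(\theta)+\mathcal B(\theta)K,\qquad K=\operatorname{diag}(K_1,\dots,K_k).
$$

### B. Data collection and available information

Subsystem $i$ holds an estimate $\hat\theta^i\in\Theta_i$. The estimates are *$\varepsilon$-accurate* if $\|\hat\theta^i-\theta_{[i]}\|_\infty\le\varepsilon$ for all $i$. This model is related to the data of [1] in both directions.

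*From data to estimates.* If the values of $\theta_{[i]}$ consistent with the data form a set of diameter at most $\varepsilon$, then any of them is $\varepsilon$-accurate. Our designs therefore apply to such data.

*From estimates to data.* In the examples of Theorems 2–5, only $M$ depends on $\theta$, and $\|M(\theta)-M(\theta')\|\le2\|\theta-\theta'\|_\infty$. All coordinates are shared by subsystems 1 and 2, and only these two take decisions.

Let each of them run its own experiment, with any initial state and any finite input sequence. Let $\bar y$ bound the noise-free outputs $\|y(t)\|$ over $\Theta$. The noise-free trajectory for $\hat\theta^i$ is also a trajectory for $\theta$, with noise

$$
\xi(t)=\big(M(\hat\theta^i)-M(\theta)\big)y(t),\qquad \|\xi(t)\|\le2\varepsilon\bar y .
$$

Suppose that a data-driven algorithm is correct whenever $\|\xi(t)\|\le\sigma$, a bound covered by [1, Assumption 2]. Applied to these trajectories, it is correct for all estimates of accuracy $\varepsilon=\sigma/(2\bar y)$. Our bounds on $\varepsilon$ thus limit the noise-to-signal ratio for every data length.

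Separate experiments are allowed in [1], and they are essential here. In a joint experiment, neighbors could signal to each other through their outputs.

### C. Control objective

**Definition 1.** A *silent design* consists of arbitrary maps $\hat\theta^i\mapsto K_i$. It *tolerates* $\varepsilon$ if $\operatorname{sr}(A_{\rm cl}(\theta,K))<1$ for all $\theta\in\Theta$ and all $\varepsilon$-accurate estimates.

A *certifying design* is a silent design that also returns matrices $P_i>0$. To tolerate $\varepsilon$, it must in addition make $\sum_ix_i^\top P_i^{-1}x_i$ nonincreasing along the closed loop.

In a *design with messages*, the ends of each link first run a deterministic protocol, and $K_i$ may also depend on the transcripts of the links at $i$.

We denote the suprema of the tolerable errors by $\varepsilon_{\rm sil}$, $\varepsilon_{\rm cert}$ and $\varepsilon_{\rm msg}$. The approach of [1] aims at a certifying design. Our benchmark is what the subsystems could do if they agreed on the parameters.

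**Definition 2.** A *reference design* consists of maps $K_i^\circ$ on $\Theta_i$, which give $K^\circ(\vartheta)=\operatorname{diag}(K_i^\circ(\vartheta_{[i]}))$. It is *$\delta$-robust* if $K^\circ(\vartheta)$ stabilizes $\theta$ for all $\theta,\vartheta\in\Theta$ with $\|\theta-\vartheta\|_\infty\le\delta$.

For $\gamma\in(0,1)$, the family is *$(\delta,\gamma,\kappa)$-certified* if there are also maps $P_i^\circ$ on $\Theta_i$, with $I\le P_i^\circ\le\kappa I$, such that for these $\theta$ and $\vartheta$,

$$
\|A_{\rm cl}(\theta,K^\circ(\vartheta))\|_{P^\circ(\vartheta)}\le1-\gamma,\qquad P^\circ(\vartheta)=\operatorname{diag}(P^\circ_i(\vartheta_{[i]})). \tag{1}
$$

No continuity of the maps is assumed. Condition (1) follows by summation if the subsystems satisfy $V_i(x_i^+)\le(1-\gamma)^2V_i(x_i)+s_i$ with admissible supply rates.

**Problem 1.** Determine the worst-case orders of $\varepsilon_{\rm msg}$, $\varepsilon_{\rm sil}$ and $\varepsilon_{\rm cert}$ over certified families.

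**Problem 2.** Determine how many messages are needed to tolerate some positive error when only a robust reference design exists.

*Choice of benchmark.* We use the global condition of [1] because its row-wise test [1, Lemma 1], as stated, conflicts with the inertia condition. That test requires $F_i\le0$ and the positive semidefiniteness of a matrix whose $(j,j)$ block, for a neighbor $j\ne i$, is $M_{ij}^\top F_iM_{ij}$. This forces $F_iM_{ij}=0$. The $(i,j)$ block must then vanish too, which gives $G_i^\top M_{ij}=0$. Hence $\left[\begin{smallmatrix}H_i&G_i^\top\\G_i&F_i\end{smallmatrix}\right]$ is singular whenever $M_{ij}\neq0$, and [1, Algorithm 1] has no exactly feasible point in that case. None of our results relies on this observation.

## IV. Decentralized Design from Inconsistent Estimates

We let each subsystem average the reference design over parameters near its estimate. Averaging the pairs $(P,KP)$ with common weights preserves a Lyapunov inequality, as is well known in gain scheduling [12]. Here the subsystems use different weights, and we first quantify the effect.

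### A. Averaging with different weights

**Lemma 1.** *On a finite probability space, let $K=\operatorname{diag}(K_i)$ and $P=\operatorname{diag}(P_i)>0$ be random matrices with $\|\mathcal A+\mathcal BK\|_P\le r$, where $\mathcal A$ and $\mathcal B$ are fixed. Let $\rho_i\ge0$ be random scalars such that, for some $\eta\in[0,1)$,*

$$
\mathbb E[(\rho_i-1)^2P_i]\le\eta^2\,\mathbb E[P_i]\quad\text{for all }i. \tag{2}
$$

*Then $\bar P_i:=\mathbb E[\rho_iP_i]>0$. With $\bar K_i:=\mathbb E[\rho_iK_iP_i]\bar P_i^{-1}$, the matrix $\bar A=\mathcal A+\mathcal B\bar K$ satisfies*

$$
\operatorname{sr}(\bar A)\le\frac r{\sqrt{1-\eta^2}},\qquad
\|\bar A\|_{\bar P}\le r\sqrt{\frac{1+\eta}{1-\eta}}. \tag{3}
$$

*Proof.* Let $R=\operatorname{diag}(\rho_iI)$, which commutes with $P$. For a complex vector $a$, put $m_j(a)=\mathbb E[a^*R^jPa]$ for $j=0,1,2$. Condition (2) gives

$$
m_2+(1-\eta^2)m_0\le2m_1. \tag{4}
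$$

Since $m_1(a)=a^*\bar Pa$, this shows that $\bar P>0$. By construction, $\bar A\bar P=\mathbb E[(\mathcal A+\mathcal BK)PR]$. The Cauchy–Schwarz inequality therefore yields

$$
|a^*\bar A\bar Pb|\le r\sqrt{m_0(a)\,m_2(b)}\quad\text{for all }a,b. \tag{5}
$$

Take $b=a$, where $a\ne0$ and $a^*\bar A=\lambda a^*$. Then $|\lambda|m_1\le r\sqrt{m_0m_2}$. By (4) and the arithmetic–geometric mean inequality, $\sqrt{(1-\eta^2)m_0m_2}\le m_1$. This proves the first bound.

Next, (2) and the Cauchy–Schwarz inequality give $|m_1-m_0|\le\eta m_0$. Thus $m_1/(1+\eta)\le m_0\le m_1/(1-\eta)$, and (4) implies $m_2\le(1+\eta)m_1$. Substituting into (5) proves the second bound. ∎

The disagreement $\eta$ affects the Lyapunov inequality to first order, but the spectral radius only to second order. This difference is the source of the exponents $2$ and $3/2$. The eigenvalue estimate is in the spirit of the Kantorovich inequality [13].

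### B. Design without messages

For $n\in\mathbb Z$, define

$$
\phi_n(t)=\begin{cases}\cos^2(\pi t/\delta-\pi n/2),&|t-n\delta/2|\le\delta/2,\\0,&\text{otherwise}.\end{cases}
$$

For each $t$, these numbers form a probability vector $\phi(t)$ with at most two nonzero entries. Between consecutive grid points, the curve $t\mapsto(\sqrt{\phi_n(t)})_n$ traverses a quarter circle with speed $\pi/\delta$.

> **Algorithm 1** (run by each subsystem $i$)
>
> 1. For each shared coordinate $\ell$ of subsystem $i$, let $n_\ell$ have law $\phi(\hat\theta^i_\ell)$, independently. Let $\vartheta_\ell$ be the projection of $n_\ell\delta/2$ onto $I_\ell$.
> 2. For each private coordinate, set $\vartheta_\ell=\hat\theta^i_\ell$.
> 3. Compute $P_i=\mathbb E[P_i^\circ(\vartheta_{[i]})]$ and $L_i=\mathbb E[K_i^\circ(\vartheta_{[i]})P_i^\circ(\vartheta_{[i]})]$.
> 4. Return $K_i=L_iP_i^{-1}$ and $P_i$.

The algorithm is deterministic. Each expectation is a sum of at most $2^{\bar q}$ terms.

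**Theorem 1.** *Consider a $(\delta,\gamma,\kappa)$-certified family and $\varepsilon$-accurate estimates. The output of Algorithm 1 satisfies*

$$
\begin{aligned}
\operatorname{sr}(A_{\rm cl}(\theta,K))&\le1-\gamma/2&&\text{if }\ \varepsilon\le\frac{\delta\sqrt\gamma}{14\sqrt{\kappa\bar q}},\\
\|A_{\rm cl}(\theta,K)\|_P&\le1-\gamma/2&&\text{if }\ \varepsilon\le\frac{\delta\gamma}{14\sqrt{\kappa\bar q}}.
\end{aligned}
$$

*Proof.* Put $\eta=7\sqrt{\kappa\bar q}\,\varepsilon/\delta$. In both cases, $\eta\le1/2$ and $\varepsilon\le\delta/2$.

We first place all the averages on one probability space. For a coordinate $\ell$ shared by $i$ and $j$, let $\mu_\ell=(\phi(\hat\theta^i_\ell)+\phi(\hat\theta^j_\ell))/2$. Draw all $n_\ell$ independently with laws $\mu_\ell$, and form $\vartheta\in\Theta$ as in the algorithm. Then $\|\vartheta-\theta\|_\infty\le\delta/2+\varepsilon\le\delta$, so (1) holds for every outcome. Define

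$$
\rho_i=\prod_\ell\frac{\phi_{n_\ell}(\hat\theta^i_\ell)}{\mu_\ell(n_\ell)},
$$

where the product is over the shared coordinates of subsystem $i$. The matrices in the algorithm are $P_i=\mathbb E[\rho_iP_i^\circ]$ and $L_i=\mathbb E[\rho_iK_i^\circ P_i^\circ]$.

The factors of $\rho_i$ are independent and have mean one. With $p=\phi(\hat\theta^i_\ell)$ and $p'=\phi(\hat\theta^j_\ell)$, the variance of one factor is

$$
\sum_{n:\,p_n+p'_n>0}\frac{(p_n-p'_n)^2}{2(p_n+p'_n)}\le\sum_n\big(\sqrt{p_n}-\sqrt{p'_n}\big)^2\le\Big(\frac{2\pi\varepsilon}\delta\Big)^2 .
$$

Let $z=\bar q(2\pi\varepsilon/\delta)^2$, so that $z\le0.81\eta^2/\kappa\le0.21$. Then

$$
\mathbb E[(\rho_i-1)^2]\le e^z-1\le z(1+z)\le\eta^2/\kappa .
$$

Since $I\le P_i^\circ\le\kappa I$, condition (2) holds, and Lemma 1 applies with $r=1-\gamma$.

In the first case $\eta^2\le\gamma/4$, and in the second case $\eta\le\gamma/2$. In each case, the corresponding bound in (3) is at most $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. ∎

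### C. Design with one message per link

A short message removes the disagreement altogether. The following protocol uses the shifted-grid rounding of Hoza and Klivans [14]; see also [15].

**Proposition 3.** *If a $\delta$-robust reference design exists, then $\varepsilon=2\delta/(5(q+1))$ is tolerated with one message per link, taken from a set of $q+1$ values.*

*Proof.* One end of the link sends a number $c\in\{0,\dots,q\}$ such that none of its estimates of the link parameters lies within $2\varepsilon$ of the grid $5\varepsilon(c+(q+1)\mathbb Z)$. Such a $c$ exists, since each parameter excludes at most one value.

For each parameter, the true value and both estimates then lie in the same grid cell, which has length $2\delta$. Both ends use the midpoint of this cell, projected onto $I_\ell$. Together with the private estimates, this gives a common $\vartheta$ within $\delta$ of $\theta$. Subsystem $i$ returns $K_i^\circ(\vartheta_{[i]})$. ∎

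## V. Limits for Certified Families

We now show that the orders in Section IV cannot be improved. Both proofs connect two parameter values by a chain of indistinguishable ones, an argument familiar from the study of common knowledge [16]. Throughout this section, $0<\gamma\le10^{-7}$. The constants are not optimized.

### A. Limit for all silent designs

Let

$$
\beta=10\sqrt\gamma,\qquad \mu=1-\tfrac32\beta^2,\qquad \alpha=1-\beta^2-3\gamma,\qquad \Theta=[-\beta^2,\beta^2],
$$

and write $m=\beta+\theta$. Note that $\beta<1/300$, so $2\beta^3\le\gamma$. Consider three subsystems with scalar states:

$$
\begin{aligned}
x_1^+&=u_1+v_1,&y_1&=x_1,\\
x_2^+&=u_2+v_{2,1},&y_2&=(x_2,\ v_{2,3},\ v_{2,2})^\top,\\
x_3^+&=\alpha x_3+v_3,&y_3&=x_3 .
\end{aligned} \tag{6}
$$

The nonzero blocks of $M$ are $M_{12}=[\mu\ \ m\ \ 0]$, $M_{32}=[-\beta\ \ 0\ \ 1]$ and their transposes. Then $v_2=(\mu x_1-\beta x_3,\ mx_1,\ x_3)^\top$, and

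$$
A_{\rm cl}=\begin{bmatrix}K_1&\mu&m\\ \mu&K_2&-\beta\\ m&-\beta&\alpha\end{bmatrix}.
$$

**Theorem 2.** *The family (6) is $(\gamma,\gamma,1)$-certified. It satisfies $\varepsilon_{\rm msg}\le100\gamma$ and $\varepsilon_{\rm sil}\le4000\,\gamma^{3/2}$.*

*Proof.* We first construct the reference design. Let $Q=I-A_{\rm cl}$ and

$$
g=\big(\sqrt{\mu m/\beta},\ -\sqrt{\mu\beta/m},\ -\sqrt{m\beta/\mu}\big)^\top .
$$

With $K_i^\circ=1-2\gamma-g_i^2$ for $i=1,2$, we obtain

$$
Q=gg^\top+\operatorname{diag}(2\gamma,\ 2\gamma,\ 3\gamma+\beta^2-g_3^2).
$$

Since $|m/\beta-1|\le\beta$, we have $|g_3^2-\beta^2|\le2\beta^3\le\gamma$. Moreover,

$$
g_1^2+g_2^2=\mu\Big(2+\frac{\theta^2}{m\beta}\Big)\le2-2\beta^2+\gamma .
$$

Hence $2\gamma I\le Q\le(2-\beta^2+6\gamma)I$, which gives $\|A_{\rm cl}\|\le1-2\gamma$. Changing $\theta$ by at most $\gamma$, with the gains fixed, changes this norm by at most $\gamma$. Thus (1) holds with $P^\circ=I$.

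Next, consider arbitrary stabilizing gains, and put $s=(K_1+K_2)/2$ and $t=(K_1-K_2)/2$. As $A_{\rm cl}$ is symmetric, stability means $0<Q<2I$. For $a=(1,1,0)^\top$ and $a'=(1,-1,0)^\top$,

$$
a^\top Qa=2(1-\mu-s)>0,\qquad a'^\top Qa'=2(1+\mu-s)<4 .
$$

It follows that

$$
|s|<\tfrac32\beta^2, \tag{7}
$$

and that $a^\top Qa<6\beta^2$. For $b=(\beta/2,-\beta/2,1)^\top$, we compute

$$
b^\top Qb<\beta^2-\beta(m+\beta)+1-\alpha=3\gamma-\beta\theta\le\beta^2/25,\qquad a^\top Qb=-\beta t-\theta .
$$

The Cauchy–Schwarz inequality for $Q$ gives $(\beta t+\theta)^2<6\beta^4/25<\beta^4/4$. Therefore

$$
t>\beta/2\ \text{ if }\theta=-\beta^2,\qquad t<-\beta/2\ \text{ if }\theta=\beta^2. \tag{8}
$$

No gains stabilize both endpoints. If $\varepsilon\ge\beta^2$, the estimate $0$ is $\varepsilon$-accurate for both of them. Thus $\varepsilon_{\rm msg}\le\beta^2=100\gamma$.

Finally, let a silent design tolerate $\varepsilon>0$, and put $t(\theta)=(K_1(\theta)-K_2(\theta))/2$. If $|\theta'-\theta''|\le2\varepsilon$, then the pairs $(K_1(\theta'),K_2(\theta''))$ and $(K_1(\theta''),K_2(\theta'))$ both stabilize the midpoint. By (7),

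$$
|t(\theta')-t(\theta'')|=\Big|\frac{K_1(\theta')+K_2(\theta'')}2-\frac{K_1(\theta'')+K_2(\theta')}2\Big|<3\beta^2 .
$$

We can cross $\Theta$ in $N=\lceil\beta^2/\varepsilon\rceil$ such steps, so (8) gives $3\beta^2N>\beta$. Hence $\beta^2/\varepsilon>1/(3\beta)-1\ge1/(4\beta)$, that is, $\varepsilon<4\beta^3=4000\gamma^{3/2}$. ∎

*Supply rates for the example.* For each $\theta$, the reference closed loop has a dissipativity certificate of the kind used in [1]. Take $V_i=x_i^2$ and

$$
s_1=(K_1^\circ y_1+v_1)^2-y_1^2,\qquad s_3=(\alpha y_3+v_3)^2-y_3^2 .
$$

With $\tilde y_1=v_{2,2}/m$ and $\tilde y_3=v_{2,3}$, let

$$
s_2=-s_1(M_{12}y_2,\tilde y_1)-s_3(M_{32}y_2,\tilde y_3)-\gamma(\tilde y_1^2+\|y_2\|^2+\tilde y_3^2)+\lambda(v_{2,1}-\mu\tilde y_1+\beta\tilde y_3)^2 .
$$

Subsystems 1 and 3 are lossless. Where the last term vanishes, put $x=(\tilde y_1,x_2,\tilde y_3)^\top$. Then

$$
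V_2(x_2^+)-V_2(x_2)-s_2\le\|A_{\rm cl}x\|^2-\|x\|^2+2\gamma\|x\|^2\le-\gamma\|x\|^2 .
$$

By Finsler's lemma, subsystem 2 is dissipative for large $\lambda$. Each $s_i(v_i,0)$ is positive definite, because $|K_1^\circ|$ and $\alpha$ are at most $1-2\gamma$. Also, $\sum_is_i=-\gamma\|y\|^2$ on $\{v=My\}$. The supply rates are thus admissible.

The loss in Theorem 2 persists under random noise.

**Corollary 1.** *In (6), let subsystems 1 and 2 run independent experiments with fixed initial states and finite input sequences. Let $\xi(t)$ be i.i.d. $\mathcal N(0,\sigma^2I)$, and assume $\mathbb E\sum_t\|y(t)\|^2\le\mathcal E$ for all $\theta$. Suppose that gains computed from the respective data, possibly with private randomness, stabilize with probability above $3/4$ for every $\theta$. Then $\mathcal E\ge\sigma^2\gamma^{-3}/(2\cdot10^8)$.*

*Proof.* Put $\varepsilon=\sigma/(2\sqrt{\mathcal E})$. If $|\theta'-\theta''|\le2\varepsilon$, the chain rule bounds the relative entropy between the two trajectory laws by $(2\varepsilon)^2\mathcal E/(2\sigma^2)=1/2$. By Pinsker's inequality, the two laws of $K_1$ are within $1/2$ in total variation.

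By independence, for each $\theta$ there is a value of $K_2$ whose set $S(\theta)$ of stabilizing gains $K_1$ has probability above $3/4$. Hence $S(\theta')$ and $S(\theta'')$ intersect. By (7), each of these sets has diameter at most $6\beta^2$. By (7) and (8), the sets at the two endpoints are at distance at least $\beta-3\beta^2$.

With $N=\lceil\beta^2/\varepsilon\rceil$, we obtain $\beta-3\beta^2\le6\beta^2(N-1)<6\beta^4/\varepsilon$. Thus $\varepsilon<7\beta^3$, which gives the claim. ∎

This order is attained. One sample from $x(0)=R(1,0,1)^\top$, with $R/\sigma$ large, gives a subsystem an estimate of accuracy $O(\sigma/R)$ with probability $0.9$. Hence $\mathcal E=O(\sigma^2\gamma^{-3})$ suffices for Algorithm 1, while $\mathcal E=O(\sigma^2\gamma^{-2})$ suffices with one bit.

### B. Limit for certifying designs

Let $\nu=100\gamma$, $h=12\nu$, $\Theta=[-h,h]$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Consider two subsystems without actuation:

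$$
x_i^+=Jv_i,\quad y_i=x_i\in\mathbb R^2,\quad M_{11}=M_{22}=0,\quad
M_{12}=\begin{bmatrix}\theta-h&1-\nu\\1-\nu&\theta+h\end{bmatrix}. \tag{9}
$$

The network is $x_1^+=Tx_2$, $x_2^+=Tx_1$, where

$$
T(\theta)=\begin{bmatrix}1-\nu&\theta+h\\ \theta-h&1-\nu\end{bmatrix}.
$$

It will turn out to be stable for every $\theta$, so the example isolates the cost of returning storage functions.

**Theorem 3.** *The family (9) is $(\gamma,\gamma,2305)$-certified, and $\varepsilon_{\rm cert}\le2.4\cdot10^7\gamma^2$.*

*Proof.* Let $c=1/1152$ and $W^\circ=\operatorname{diag}(w_1,w_2)$, with $w_1=1+c-\theta/h$ and $w_2=1+c+\theta/h$. Then $P_i^\circ=(2+c)(W^\circ)^{-1}$ lies between $I$ and $2305I$, and $2c\le w_1w_2\le(1+c)^2$.

Write $(W^\circ)^{1/2}T(W^\circ)^{-1/2}=(1-\nu)I+Z$. The matrix $Z$ has zero diagonal, and

$$
|Z_{12}+Z_{21}|=\frac{2c|\theta|}{\sqrt{w_1w_2}}\le\frac\nu2,\qquad \|Z\|\le h\sqrt{w_1w_2}\le13\nu .
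$$

Thus $\|A_{\rm cl}\|_{P^\circ}^2\le(1-\nu)^2+\nu/2+169\nu^2\le1-\nu$, and so $\|A_{\rm cl}\|_{P^\circ}\le1-50\gamma$. Changing $\theta$ by at most $\gamma$, with $P^\circ$ fixed, adds at most $\sqrt{2305}\,\gamma\le49\gamma$. This proves (1).

Now let a certifying design tolerate $\varepsilon>0$, and put $W=P_1^{-1}$. Its Lyapunov inequality reads

$$
T^\top P_1^{-1}T\le P_2^{-1},\qquad T^\top P_2^{-1}T\le P_1^{-1}.
$$

Let $|\theta'-\theta''|\le2\varepsilon$. Take the midpoint both as the true parameter and as the estimate of subsystem 2. Combining the two inequalities gives

$$
(T^2)^\top W(\theta')\,T^2\le W(\theta''), \tag{10}
$$

and the same holds with $\theta'$ and $\theta''$ exchanged.

We track the ratio $f=W_{11}/\operatorname{tr}W$. Since $\|T-I\|\le25\nu$,

$$
\|(T^2)^\top WT^2-W\|\le\big((1+25\nu)^4-1\big)\|W\|\le101\nu\operatorname{tr}W .
$$

Write $W'=W(\theta')$ and $W''=W(\theta'')$, ordered so that $\operatorname{tr}W'\ge\operatorname{tr}W''$. By (10), the difference $E=W'-W''$ has norm at most $101\nu\operatorname{tr}W'$. Therefore

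$$
|f(\theta')-f(\theta'')|=\frac{|E_{11}W''_{22}-E_{22}W''_{11}|}{\operatorname{tr}W'\operatorname{tr}W''}\le101\nu. \tag{11}
$$

At $\theta'=\theta''=h$, inequality (10) says that even powers of $T$ do not increase the norm $(x^\top Wx)^{1/2}$. With the standard basis vectors $e_1,e_2$,

$$
T(h)^ne_2=(1-\nu)^ne_2+2hn(1-\nu)^{n-1}e_1 .
$$

For an even $n$ between $1/(3\nu)$ and $1/(2\nu)$, the coefficient of $e_1$ is at least $4$. The triangle inequality gives $4\sqrt{W_{11}}\le2\sqrt{W_{22}}$, so $f(h)\le1/5$. Exchanging the coordinates gives $f(-h)\ge4/5$.

Together with (11), this yields $101\nu\lceil h/\varepsilon\rceil\ge3/5$. Hence $h/\varepsilon\ge1/(200\nu)$, that is, $\varepsilon\le2400\nu^2$. ∎

This reference design also has admissible supply rates, namely $s_i=v_i^\top JW^\circ Jv_i-y_i^\top W^\circ y_i$.

### C. Solution of Problem 1

**Corollary 2.** *Fix $\kappa\ge2305$ and $q,\bar q\ge1$. As $\gamma\to0$, the infima over all $(\gamma,\gamma,\kappa)$-certified families satisfy*

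$$
\inf\varepsilon_{\rm msg}\asymp\gamma,\qquad \inf\varepsilon_{\rm sil}\asymp\gamma^{3/2},\qquad \inf\varepsilon_{\rm cert}\asymp\gamma^2,
$$

*with constants that depend only on $\kappa$, $q$ and $\bar q$.*

*Proof.* Proposition 3 and Theorem 1 bound the three tolerances from below. Theorems 2 and 3 bound the infima from above. ∎

Rescaling $\theta$ gives the orders $\delta$, $\delta\sqrt\gamma$ and $\delta\gamma$ for general $\delta$. Particular families can be easier. For instance, [1, Algorithm 2] fixes the division of the task in advance, so that disagreement is harmless whenever that division is feasible.

## VI. Families Without a Certificate

We turn to Problem 2. In both examples below, two subsystems share all parameters. It then suffices to show that every $\theta$ can be stabilized. Indeed, the sets of parameters stabilized by fixed controllers form an open cover of $\Theta$. A finite subcover and its Lebesgue number give a $\delta$-robust reference design for some $\delta>0$.

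### A. Diffusive coupling

Let $\zeta=13/12$ and $\Theta=[1/3,2/3]$, and consider

$$
\begin{aligned}
x_1^+&=u_1+v_1,& y_1&=u_1-\zeta x_1,& v_1&=\theta(y_2-y_1),\\
x_2^+&=u_2-v_2,& y_2&=x_2,& v_2&=\theta(y_1-y_2).
\end{aligned} \tag{12}
$$

This is an instance of [1, Problem 2].

**Theorem 4.** *For the family (12), one bit suffices to tolerate some positive error, but no silent design tolerates any positive error. Moreover, let $K_1$ and $K_2$ be independent random gains, with the law of $K_1$ continuous in $\theta$ in total variation. Then for some $\theta$, they stabilize with probability at most $1/2$.*

*Proof.* Put $p=\zeta+(1-\theta)(K_1-\zeta)$ and $\lambda=\theta^2/(1-\theta)\in[1/6,4/3]$. The characteristic polynomial is

$$
\chi(z)=(z-p)(z-K_2-\theta)+\lambda(p-\zeta).
$$

A real monic quadratic $\chi$ is thus attainable exactly when $\chi(p)=\lambda(p-\zeta)$ for some real $p$. For $\lambda<4/3$, take $p=2/3$ and $\chi(z)=z^2-4/9-5\lambda/12$. For $\lambda=4/3$, take $p=7/6$ and $\chi(z)=(z-5/6)^2$. Both polynomials are stable, so Proposition 3 proves the first claim.

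We next determine the sign of $K_1-\zeta$ for stabilizing gains at the endpoints.

- At $\theta=1/3$, suppose that $p\ge\zeta$. Stability gives $\chi(p)>(p-1)^2$. But $(p-1)^2=(p-\zeta)/3+(p-7/6)^2\ge\lambda(p-\zeta)$, a contradiction. Hence $K_1<\zeta$.
- At $\theta=2/3$, suppose that $p<\zeta$. Then $\chi(p)<0$, so $p$ lies between two real roots in $(-1,1)$, and $\chi(p)>p^2-1$. But $p^2-1=\lambda(p-\zeta)+(p-2/3)^2$, a contradiction. Hence $K_1\ge\zeta$.

For every $\theta$, stability also requires

$$
0<\chi(\zeta)=(K_1-\zeta)\big[\theta^2-(1-\theta)(\zeta-K_2-\theta)\big].
$$

Thus $\theta$ and $K_2$ determine the sign of $K_1-\zeta$.

Suppose that a silent design tolerates $\varepsilon>0$, and let $|\theta'-\theta''|\le2\varepsilon$. Both $K_1(\theta')$ and $K_1(\theta'')$ stabilize the midpoint $\theta$ together with $K_2(\theta)$. The sign of $K_1-\zeta$ is therefore constant on $\Theta$, which contradicts its values at the endpoints.

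For random gains, let $a(\theta)$ be the probability that $K_1<\zeta$. If $a(1/3)\le1/2$ or $a(2/3)\ge1/2$, that endpoint proves the claim. Otherwise $a(\theta)=1/2$ for some $\theta$ by continuity. Conditionally on $K_2$, the required sign then occurs with probability at most $1/2$. ∎

The second statement covers independent experiments of any fixed length with nondegenerate Gaussian noise. In that case the density of the sequence $v(t)$ is continuous in $\theta$, and Scheffé's lemma gives continuity in total variation. Longer experiments therefore never bring the worst-case failure probability below $1/2$.

### B. The number of messages

Finally, we show that the message set in Proposition 3 cannot be reduced, even with interaction and with dynamic controllers.

**Theorem 5.** *For every $q\ge1$, there are two subsystems with $M_{11}=M_{22}=0$, $M_{12}=\operatorname{diag}(1,\theta_1,\dots,\theta_q)$ and $\Theta=[0,1]^q$ such that:*

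1. *static gains form a $\delta$-robust reference design for some $\delta>0$;*
2. *every deterministic protocol that tolerates a positive error has at least $q+1$ transcripts, even if it may return finite-dimensional linear time-invariant controllers from $x_i$ to $u_i$ of any order.*

*Proof.* *Step 1: Polynomials.* Let $w$ denote the unit delay. For $j=1,\dots,q$, put $c_j=j/(q+1)$, $a_j=c_j-h$ and $b_j=c_j+h$, where $h>0$ is small. With $\lambda_1=1$ and $\lambda_2=2$, define the polynomials

$$
\psi_i(\theta,w)=w\prod_{l=1}^q(w-a_l)(w-b_l)\ \sum_{j=1}^q\Big[\frac{\theta_j}{w-a_j}+\frac{\lambda_i(1-\theta_j)}{w-b_j}\Big].
$$

For $w=c_j+hs$ with $|s|\le1$, the polynomial $\psi_i$ is a nonvanishing factor times

$$
\theta_j(s-1)+\lambda_i(1-\theta_j)(s+1)+h(s^2-1)R_{ij}(\theta,w). \tag{13}
$$

Here $R_{ij}$ collects the terms of the sum with index other than $j$. It is bounded together with its derivative in $w$, uniformly in $\theta$ and in small $h$.

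For small $h$, expression (13) is strictly increasing in $s$, from $-2\theta_j$ to $2\lambda_i(1-\theta_j)$. Hence $\psi_i$ has a unique root $w_{ij}(\theta)$ in $[a_j,b_j]$. This root is continuous in $\theta$, and

$$
w_{1j}=w_{2j}=a_j\ \text{ if }\theta_j=0,\qquad w_{1j}=w_{2j}=b_j\ \text{ if }\theta_j=1. \tag{14}
$$

At $s=0$, expression (13) equals $1-2\theta_j+O(h)$ for $i=1$ and $2-3\theta_j+O(h)$ for $i=2$. We fix $h$ so small that these never vanish together.

Define $c_0<0$ by $\sum_{j=0}^q1/c_j=0$, and let $\Delta(w)=\prod_{j=0}^q(1-w/c_j)$. Then $\tau_1=w$ and $\tau_2=(1-\Delta)/w$ are polynomials without constant term, and

$$
1-\tau_1\tau_2=\Delta,\qquad \Delta(a_j)\Delta(b_j)<0. \tag{15}
$$

At $w=c_0$, every bracket in the sum defining $\psi_i$ is negative, so $\psi_i\ne0$ there. Therefore $\Delta$, $\psi_1$ and $\psi_2$ have no common complex root.

*Step 2: Subsystems.* Let $r_i$ be the sum of the entries of $v_i$. The state $x_i$ stores the last $n$ values of $u_i$ and $r_i$, where $n\ge2q$. Write $\psi_i=\psi_{i,0}+\sum_j\theta_j\psi_{i,j}$, and take the outputs

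$$
y_{i,0}=\psi_{i,0}u_i+\tau_ir_i,\qquad y_{i,j}=\psi_{i,j}u_i\quad(j=1,\dots,q).
$$

These are linear functions of the state that do not depend on $\theta$. The interconnection gives $r_2=\psi_1u_1+\tau_1r_1$ and $r_1=\psi_2u_2+\tau_2r_2$.

Consider a controller $\mathcal C_i$ with state matrix $A_{c,i}$. After multiplication by $\det(I-wA_{c,i})$, its input–output relation reads $f_iu_i=g_ir_i$, where $f_i$ and $g_i$ are real polynomials with $f_i(0)=1$ and $g_i(0)=0$. Conversely, every such pair is a static state feedback if $n$ is large enough. The return-difference formula gives

$$
\chi(w):=\det(I-wA_{\rm cl})=f_1f_2-(\tau_1f_1+\psi_1g_1)(\tau_2f_2+\psi_2g_2). \tag{16}
$$

The closed loop is stable exactly when $\chi$ has no root in $|w|\le1$. In that case $\chi>0$ on $[0,1]$.

*Step 3: Reference design.* Fix $\theta$, and choose $f_2=1$ and $g_2=tw$ with $t\in\mathbb R$. Then $\chi=f_1U-g_1\psi_1Y$, where

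$$
Y=\tau_2+tw\psi_2,\qquad U=1-wY=\Delta-tw^2\psi_2 .
$$

The polynomial $U$ is coprime to $wY$. By Step 1, it is also coprime to $\psi_1$ for all but finitely many $t$. Bézout's identity gives $f_1U-\tilde g\,w\psi_1Y=1$, which forces $f_1(0)=1$. With $g_1=w\tilde g$, we obtain $\chi=1$.

By compactness, finitely many of these controller pairs cover $\Theta$. We take $n$ large enough to make all of them static. This proves the first claim.

*Step 4: An invariant.* If $(\mathcal C_1,\mathcal C_2)$ stabilizes $\theta$, define

$$
\iota_j(\theta,\mathcal C_1,\mathcal C_2)=\operatorname{sign}\big[f_1(w_{1j}(\theta))\,f_2(w_{2j}(\theta))\big].
$$

At $w=w_{1j}$, equation (16) becomes $\chi=f_1(\Delta f_2-\tau_1\psi_2g_2)>0$. Thus $f_1(w_{1j})$ is nonzero, and its sign is determined by $\theta$ and $\mathcal C_2$. The same holds with the subsystems exchanged.

Consequently, as long as stability holds, $\iota_j$ does not change when one controller is replaced or when $\theta$ moves continuously.

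At a common root of $\psi_1$ and $\psi_2$, we have $\chi=\Delta f_1f_2$. By (14), $\iota_j=\operatorname{sign}\Delta(a_j)$ on the face $\theta_j=0$, and $\iota_j=\operatorname{sign}\Delta(b_j)$ on the face $\theta_j=1$. These values differ by (15).

*Step 5: Protocols.* Suppose that a protocol with at most $q$ transcripts tolerates $\varepsilon>0$. Take a uniform grid in $\Theta$ with mesh at most $\varepsilon$. Color each grid point $\theta$ by the transcript produced by the estimates $(\theta,\theta)$. Proposition 2 gives a monochromatic path between the faces $\theta_j=0$ and $\theta_j=1$ for some $j$.

Let $\theta'$ and $\theta''$ be consecutive points of this path, with returned controllers $(\mathcal C_1',\mathcal C_2')$ and $(\mathcal C_1'',\mathcal C_2'')$. By Proposition 1, the estimates $(\theta'',\theta')$ return $(\mathcal C_1'',\mathcal C_2')$. All three pairs must stabilize the whole segment from $\theta'$ to $\theta''$.

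We can therefore move the parameter from $\theta'$ to $\theta''$, then replace $\mathcal C_1'$, and then replace $\mathcal C_2'$, without changing $\iota_j$. Hence $\iota_j$ is constant along the path, which contradicts Step 4. ∎

*Comparison with other works.* The optimality of $q+1$ for deterministic rounding in $q$ dimensions is known [15]. Theorem 5 shows that stabilization can force the same amount of communication, although it does not ask the subsystems to agree on an estimate. The sign argument is related to the parity interlacing property [17], and Step 3 follows the idea of first closing one loop generically [18]. Sets of stabilizing decentralized static gains are known to be disconnected in general [19]. That fact alone would not suffice here, since our designs may be discontinuous.

## VII. Conclusions

We determined the worst-case cost of the disagreement that arises when neighbors estimate a link from separate data. For static gains and certified families with bounded $\kappa$, $q$ and $\bar q$, the tolerable error has order $\delta$ with one message per link, $\delta\sqrt\gamma$ without messages, and $\delta\gamma$ if storage functions must also be returned. No refinement of the approach of [1] that keeps its information pattern and returns a block-diagonal quadratic Lyapunov function can exceed the last order in the worst case. Without a certificate, communication can be indispensable at every positive noise level, and $q+1$ possible messages per link is the exact worst-case requirement.

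Open questions include the optimal dependence of Theorem 1 on $\kappa$ and $\bar q$, and whether dynamic controllers can improve the exponent $3/2$.
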